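# The cost in patients of exact strategy-aware evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a treatment strategy is estimated and evaluated on the same trial, Balazard et al. (2019) report the normal quantiles that would apply had the strategy been prespecified. We ask how much the standard error must be enlarged for such quantiles to be correct at every level and every parameter value. An evaluation costs $M$ patients if its standard error is that of a trial of size $n-M$. Sample splitting pays a cost of order $1/r$ for a strategy with regret $r$. In the linear model with a continuous covariate, we show that the smallest possible cost is asymptotically $\frac12\kappa^2\log(1/r)$, where $\kappa$ is the curvature of a level curve of the optimal benefit. The lower bound covers all strategies and all bias corrections. It is attained by an evaluation whose standardized error is exactly normal in finite samples. We also obtain the sharp constant for several covariates.

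**Keywords:** Personalized medicine; Optimal treatment strategy; Selective inference; Sample splitting.

## 1 Introduction

A randomized trial used to personalize treatment has two tasks. It must suggest which patients should leave the reference treatment, and it must measure what is gained by following that suggestion. The second task is delicate because its target is chosen by the data.

Balazard et al. (2019) approach it with a flat prior, under which the benefit of the estimated strategy has a normal posterior. Maximizing a lower quantile of this posterior gives their max lower bound strategy. They present the posterior quantiles as frequentist confidence bounds at all levels, and their simulations show approximately correct coverage. If this held exactly, estimating the strategy would be free: its benefit would be known as precisely as that of a strategy written in the protocol.

Methods with finite-sample guarantees pay a visible price. Sample splitting (Cox, 1975; Li et al., 2016) and its randomized version (Rasines and Young, 2023) withdraw from the evaluation all the information used to choose the strategy. Chernozhukov et al. (2025) maximize a simultaneous lower bound, which requires a larger critical value. Andrews et al. (2024) obtain conditional and hybrid intervals, which are not of the normal form, for a choice among finitely many options. The martingale methods of Luedtke and van der Laan (2016) and Jia et al. (2024) reuse each observation and give asymptotic normality. To our knowledge, the smallest price at which normal quantiles can be exactly right has not been studied.

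We determine this price, including its constant. It is unbounded, but it is only logarithmic in the accuracy of the strategy. In particular, a strategy that is first-order equivalent to the plug-in strategy can be evaluated exactly at a cost of order $\log n$ patients, and no smaller order is possible. Splitting needs a fixed fraction of the trial to reach the same rate of regret.

Section 2 defines the cost, and Section 3 explains its geometric origin. Section 4 gives the optimal evaluation and the main theorem. Several covariates and discrete covariates are treated in Section 5. The longer proofs are in Appendix A.

## 2 Cost of a strategy-aware evaluation

We use the model of Balazard et al. (2019),
$$Y=\beta_0+\beta_1X+\beta_2T+\beta_3XT+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2).$$
Here $T=1$ is the reference treatment, $\sigma$ and $\mathbb P_X$ are known, and probabilities are conditional on the design. With $\Delta(x)=\beta_2+\beta_3x$, the benefit of a strategy $\mathtt{pol}$ is
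$$\Theta(\mathtt{pol})=\mathbb E_X[-\Delta(X)\mathbb 1_{\mathtt{pol}(X)=0}].$$
Its regret is $\mathrm{Reg}=\Theta(\mathtt{opt})-\Theta(\mathtt{pol})$, where $\mathtt{opt}$ is the optimal strategy. The least squares estimator of $(\beta_2,\beta_3)$ is assumed to have covariance $\Omega/n$ for a fixed positive definite $\Omega$. A balanced design with a standardized covariate has $\Omega=4\sigma^2I$.

It is convenient to change coordinates. Put
$$b=-\Omega^{-1/2}(\beta_2,\beta_3)^\top,\qquad \xi(x)=\Omega^{1/2}(1,x)^\top,\qquad k(\mathtt{pol})=\mathbb E_X[\xi(X)\mathbb 1_{\mathtt{pol}(X)=0}].$$
Then $\hat b\sim\mathcal N(b,I_d/n)$ with $d=2$, and $\Theta=\langle k,b\rangle$. The vector $k$ vanishes exactly when the personalized set $\{\mathtt{pol}=0\}$ has probability zero. If $q_\gamma$ is the standard normal quantile, the credible quantiles of Balazard et al. are
$$\hat\Theta+q_\gamma|k|/\sqrt n,\qquad \hat\Theta=\langle k,\hat b\rangle. \tag{1}$$

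The remaining data can be transformed into a statistic that is independent of $\hat b$ and whose law depends on a separate parameter. We hold that parameter fixed, so that any procedure is a randomized function of $\hat b$.

**Definition 1.** An *evaluation* outputs a strategy $\hat{\mathtt{pol}}$ and quantiles $\tilde q_\gamma=\tilde\Theta+q_\gamma\tilde s$. Writing $k=k(\hat{\mathtt{pol}})$, we require $\tilde s>0$ if $k\ne0$, and $\tilde\Theta=\tilde s=0$ if $k=0$. The evaluation is *valid* if, for all $b$ and all $\gamma\in(0,1)$,
$$\mathbb P_b\big(\Theta(\hat{\mathtt{pol}})<\tilde q_\gamma\big)\le\gamma,\qquad \mathbb P_b\big(\Theta(\hat{\mathtt{pol}})>\tilde q_\gamma\big)\le1-\gamma. \tag{2}$$
It is *exact* if, in addition, $k\neq0$ almost surely. Its *cost* is the random variable $M$ defined by $\tilde s=|k|/\sqrt{n-M}$, with $M=0$ if $k=0$.

Inequalities (2) are the coverage requirement in Appendix C2 of Balazard et al. Exactness means that
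$$W=\big(\tilde\Theta-\Theta(\hat{\mathtt{pol}})\big)/\tilde s$$
is standard normal for every $b$. The quantiles (1) have cost zero. Choosing a strategy on $m$ patients and evaluating it on the others has cost $m$. Note that a valid evaluation remains valid if we revert to the reference treatment on any event, for instance when $\tilde q_{0.05}\le0$.

When $k\ne0$, set
$$v=\frac{k}{\sqrt n\,\tilde s},\qquad R=\frac{\sqrt n(\tilde\Theta-\hat\Theta)}{\tilde s}.$$
Thus $v$ has the direction of $k$ and $|v|^2=1-M/n$, while $R$ is the bias correction. Let $\varphi_h$ be the $\mathcal N(0,h^2I_d)$ density, and define a measure $Q$ by
$$Q[f]=\int\mathbb E[f\,\mathbb 1_{k\ne0}\mid\hat b=y]\,dy.$$

**Proposition 1.** *For $\tau\in\mathbb R$, let*
$$G(\tau,b)=Q\big[\varphi_{1/\sqrt n}(\hat b-\tau v-b)\,e^{\tau R-\tau^2M/2}\big].$$
*A valid evaluation satisfies $G\le1$. An evaluation is exact if and only if $G\equiv1$.*

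*Proof.* We have $W=\sqrt n\langle v,\hat b-b\rangle+R/\sqrt n$. With $t=\tau\sqrt n$, completing the square gives
$$\varphi_{1/\sqrt n}(\hat b-b)\,e^{tW-t^2/2}=\varphi_{1/\sqrt n}(\hat b-\tau v-b)\,e^{\tau R-\tau^2M/2}.$$
Hence $G(\tau,b)=\mathbb E_b[e^{tW-t^2/2}\mathbb 1_{k\ne0}]$. Integrating the tail bounds (2) proves the first statement. The second follows from uniqueness of moment generating functions. □

This is a finite-dimensional instance of the Girsanov change of measure (see Üstünel and Zakai, 2000).

## 3 Why estimating the strategy has a cost

### 3.1 Curvature of the optimal benefit

Until Section 5, we assume that $X$ is integrable and has a density $f$ that is positive and real-analytic on an interval $(x_0,x_1)$ and zero elsewhere. Uniform, beta and normal covariates qualify. Let $\mathcal U$ be the set of $b$ for which $\beta_3\ne0$ and the optimal threshold $\rho=-\beta_2/\beta_3$ lies in $(x_0,x_1)$.

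The optimal benefit is $V(b)=\mathbb E_X\langle\xi(X),b\rangle_+$. If $\mathtt{opt}_z$ denotes the strategy that is optimal at $z\in\mathcal U$, then $k(\mathtt{opt}_z)=\nabla V(z)$. Define
$$u=\nabla V/|\nabla V|,\qquad \kappa=\operatorname{div}u,\qquad \Gamma=\kappa^2/2.$$
The number $\kappa(b)>0$ is the curvature of the level curve of $V$ through $b$.

For an explicit formula, take $\Omega=4\sigma^2I$ and $\beta_3>0$, and let $g(\rho)=\mathbb E_X[X\mid X<\rho]$. Differentiating $u=(1,g)/\sqrt{1+g^2}$ yields
$$\kappa=\frac{2\sigma}{\beta_3}\cdot\frac{f(\rho)}{\mathbb P_X(X<\rho)}\cdot\frac{(\rho-g(\rho))^2}{(1+g(\rho)^2)^{3/2}}. \tag{3}$$

We call $b\in\mathcal U$ *regular* if the derivative of $\kappa$ along the level curve is nonzero at $b$. Almost every point of $\mathcal U$ is regular. Indeed, for $\beta_3>0$ the curve $V=1$ is given by
$$(\beta_2,\beta_3)=(-\rho,1)/\mathbb E_X(\rho-X)_+.$$
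It is unbounded as $\rho\downarrow x_0$, so it is not an arc of a circle. Its curvature is therefore a nonconstant analytic function of $\rho$, with isolated critical points. The case $\beta_3<0$ is symmetric, and the other level curves are dilations of these.

### 3.2 Focusing

The following informal account motivates the theorem. Proposition 1 moves Lebesgue measure by $\hat b\mapsto\hat b-\tau v$, applies a weight and smooths the result. Validity requires the resulting density to be at most one.

If the regret is at most $\delta^2$, this map is within $O(\delta)$ of
$$\Psi_\tau(z)=z-\tau u(z).$$
The map $\Psi_\tau$ follows the inward normals of the level curves, and these focus at distance $\tau=1/\kappa$. At a regular point the singularity is a fold, and at resolution $\delta$ the density near a fold is of order $\delta^{-1/2}$.

A bias correction cannot remove this excess, since decreasing $e^{\tau R}$ for positive $\tau$ increases it for negative $\tau$. It must be removed by the factor $e^{-\tau^2M/2}$. This suggests $M\approx\kappa^2\log(1/\delta)$.

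## 4 Minimal cost evaluation

### 4.1 Definition

Fix a compact set $B$ of regular points, a number $\eta\in(0,1)$ and a bandwidth $h$ with $n^{-1/2}\ll h\ll1$. As in randomized selection (Tian and Taylor, 2018), draw $\tilde b\sim\mathcal N(\hat b,h^2I_d)$.

If $\tilde b\in B$, then with probability $1-\eta$ we recommend $\mathtt{opt}_{\tilde b}$ and report
$$\tilde q_\gamma=\hat\Theta+q_\gamma\frac{|k|}{\sqrt{n-m(\tilde b)}},\qquad m(z)=2(1+\eta)\Gamma(z)\log(1/h). \tag{4}$$
In the remaining cases we use a fallback, constructed in Appendix A4, which makes the evaluation exact once $n$ is large enough. If validity is all that is wanted, the fallback can be replaced by the reference treatment.

The next theorem shows that this evaluation has the smallest possible cost when $\eta$ decreases and $B$ grows slowly with $n$.

**Theorem 1.** *Let $r_n\to0$ with $nr_n\to\infty$.*

*(i) For every sequence of valid evaluations, every $\eta\in(0,1)$ and every bounded Borel set $B\subset\mathcal U$,*
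$$\int_B\mathbb P_b\Big(\mathrm{Reg}\le r_n,\ M\le(1-\eta)\,\Gamma(b)\log(1/r_n)\Big)\,db\longrightarrow0.$$

*(ii) There is a sequence of exact evaluations such that, at every regular $b$,*
$$\mathbb P_b(\mathrm{Reg}\le r_n)\to1\qquad\text{and}\qquad \frac{M}{\log(1/r_n)}\to\Gamma(b)\ \text{ in probability}.$$

Exactness in (ii) holds for each $n$ and for all $b\in\mathbb R^2$, including values at which nobody benefits from personalization. Only the statements on regret and cost are asymptotic.

The integral in (i) is needed because a prespecified strategy has zero cost and zero regret along one ray. A similar exceptional set appears in the logarithmic lower bound of Rissanen (1986) for prediction.

### 4.2 Illustration

Balazard et al. simulate two scenarios with $X$ uniform on $[-1,1]$ and $\sigma=1$. Assuming balanced allocation and applying (3) to the standardized covariate gives the following values.

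| $(\beta_2,\beta_3)$ | $n$ | $\kappa$ | $\frac12\kappa^2\log n$ |
|---|---|---|---|
| $(1,\,1.3)$ | 300 | 0.043 | 0.005 |
| $(0,\,0.5)$ | 500 | 1.30 | 5.2 |

These are leading terms and not finite-sample guarantees. Their small size is consistent with the approximately correct coverage reported for (1). By comparison, splitting with $m$ training patients has regret of order $1/m$. In the second scenario, keeping its first-order mean regret within twice that of the plug-in strategy costs 250 patients.

### 4.3 Properties

Theorem 1 settles the frequentist status of the credible quantiles.

**Corollary 1.** *For the plug-in strategy, and for the max lower bound strategy with or without the interaction test, the quantiles (1) violate (2) at every sample size.*

*Proof.* These strategies are fixed functions of $\sqrt n\,\hat b$, and $W$ is a fixed function of $(\sqrt n\,\hat b,\sqrt n\,b)$. Validity at one sample size would therefore imply validity at all of them.

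For $b\in\mathcal U$, with probability tending to one, each strategy maximizes $\hat\Theta$ up to $O(n^{-1/2})$. Its regret is thus $O_P(n^{-1/2})$. Since $M=0$, this contradicts Theorem 1(i) with $r_n=n^{-1/4}$. □

Theorem 1(ii) allows $nr_n$ to diverge arbitrarily slowly. Full first-order efficiency is also available at a logarithmic cost.

**Proposition 2.** *There are exact evaluations such that, at every $b\in\mathcal U$, we have $M=O_P(\log n)$ and, with probability tending to one, the strategy is $\mathtt{opt}_z$ with $z=\hat b+o_P(n^{-1/2})$.*

The order $\log n$ cannot be reduced, by Theorem 1(i) with $r_n=(\log n)/n$. The construction, in Appendix A5, borrows the predictable weights of Fisher (1998) and Luedtke and van der Laan (2016). As in Jia et al. (2024), later observations correct for the difference between earlier strategies and the final one.

## 5 Extensions

### 5.1 Several covariates

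Let $X$ be an integrable vector in $\mathbb R^p$ and $d=p+1$. Section 2 and the definitions of $V$, $u$ and $\Psi_\tau$ are unchanged. Let $\mathcal U$ be an open cone on which $V$ is positive and real-analytic, with Hessian of rank $d-1$.

The level hypersurfaces of $V$ then have positive principal curvatures. Denote the distinct ones by $\kappa_i$ and their multiplicities by $\nu_i$. A point is now called *regular* if the multiplicities are constant near it and each $\kappa_i$ is of one of two types.

- **Fold type.** We have $\nu_i=1$, and the derivative of $\kappa_i$ along its principal direction is nonzero. Set $\omega_i=1/2$.
- **Dupin type.** The derivatives of $\kappa_i$ along its principal directions vanish throughout a neighborhood. Set $\omega_i=\nu_i$.

The regular points form an open set of full measure in $\mathcal U$ (Lemma A2).

**Theorem 2.** *Both parts of Theorem 1 hold with*
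$$\Gamma(b)=\max_i\ \omega_i\,\kappa_i(b)^2.$$

The cost is a maximum over the distinct curvatures because they focus at different distances. Their contributions do not add up.

For example, take $X\sim\mathcal N(0,I_p)$ with $p\ge2$, $\Omega=4\sigma^2I$ and $\beta_2=0$. The level sets are hypersurfaces of revolution. The rotational curvature is $\sqrt{2/(\pi+2)}\cdot2\sigma/|\beta_3|$, with multiplicity $p-1$, and the meridian curvature is $2/(\pi+2)$ times as large. Hence
$$\Gamma=\frac{8(p-1)\sigma^2}{(\pi+2)|\beta_3|^2}.$$

### 5.2 A discrete covariate

The logarithmic cost relies on the optimal strategy changing smoothly with $b$.

**Proposition 3.** *Let $X$ be scalar with finitely many support points, at least two. There are $c>0$ and a bounded set $B$ with the following property. If $1/c\le m\le cn$, every valid evaluation with $M\le m$ satisfies*
$$\sup_{b\in B}\mathbb P_b(\mathrm{Reg}>c/\sqrt m)\ge1/5.$$

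The regret of $\mathtt{opt}_z$ is always $O(|z-b|)$, so splitting attains this worst-case rate.

## 6 Discussion

Normal quantiles for the benefit of an estimated strategy can be made exact with a very small change to the standard error. For one continuous covariate and regret close to $1/n$, the change amounts to removing $\frac12\kappa^2\log n$ patients from the trial. No other choice of strategy or bias correction reduces this number on a set of parameters of positive measure.

The scope of the result should be kept in mind. The lower bound uses (2) at all levels, including exponentially small ones. It applies to exact normal pivots and to uniformly valid normal tail bounds, and does not give the cost of a single 95% bound. Coverage is not conditional on the selected strategy. In Theorem 1(ii), regret is controlled in probability and not in expectation.

At regret exactly of order $1/n$, we have determined the order of the cost but not its constant. Unknown variance and binary or censored outcomes are not covered, since Proposition 1 uses the Gaussian likelihood.

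## Appendix A: Proofs

We prove Theorem 2. Theorem 1 is the case $d=2$, in which Section 3.1 rules out the Dupin type. We write $E^a$ for the closed $a$-neighborhood of a set $E$. The constant $C$ may change from line to line and does not depend on $n$.

### A1 Consequences of validity

**Lemma A1.** *A valid evaluation has the following properties.*

*(i) For every $\tau$, every Borel set $E$ and every $a>\sqrt{d/n}$,*
$$Q\big[e^{\tau R-\tau^2M/2}\,\mathbb 1_{\hat b-\tau v\in E}\big]\le\frac{\operatorname{vol}(E^a)}{1-d/(na^2)}.$$

*(ii) Almost surely, $M\ge0$.*

*(iii) For bounded $N$, fixed $K$ and all $L\ge1$,*
$$Q\big(\hat b\in N,\ M\le KL,\ R\le-L^{3/4}\big)\le Ce^{-L^{1/4}}.$$

*Proof.* For (i), integrate $G(\tau,b)\le1$ over $b\in E^a$. By Markov's inequality, $\varphi_{1/\sqrt n}$ gives mass at least $1-d/(na^2)$ to the centered ball of radius $a$.

For (ii), let $A_j=\{|\hat b|\le j,\ |v|\le j,\ M\le-1/j\}$. Apply (i) at $\tau>0$ and at $-\tau$, with $E$ the centered ball of radius $j(1+\tau)$. Since $\cosh(\tau R)\ge1$, for fixed $n$ and $j$ we obtain
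$$e^{\tau^2/(2j)}Q(A_j)=O\big((1+\tau)^d\big).$$
Letting $\tau\to\infty$ gives $Q(A_j)=0$ for each $j$.

In particular $|v|\le1$. Statement (iii) now follows from (i) with $\tau=-L^{-1/2}$, $E=N^1$ and $a=\sqrt{2d}$. On the event considered, the exponent is at least $L^{1/4}-K/2$. □

### A2 Geometry of the focal points

The Jacobian $\nabla u=(I-uu^\top)\nabla^2V/|\nabla V|$ takes its values in $u^\perp$. Its restriction to $u^\perp$ is symmetric. It is also positive definite, because $V$ is convex, the kernel of $\nabla^2V(z)$ is spanned by $z$, and $\langle u(z),z\rangle>0$. Thus $\nabla u$ is diagonalizable, with eigenvalues $0$ and the $\kappa_i$. The function $u$ is homogeneous of degree $0$, and each $\kappa_i$ is homogeneous of degree $-1$.

Suppose the multiplicities are locally constant. Let $e'$ be a field of right eigenvectors for $\kappa_i$ and $\ell$ a left eigenvector. Differentiating $(\nabla u)e'=\kappa_ie'$ in a direction $e$ and applying $\ell$ gives
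$$\langle\ell,\nabla^2u(e,e')\rangle=(\partial_e\kappa_i)\langle\ell,e'\rangle. \tag{5}$$

**Lemma A2.** *Almost every point of $\mathcal U$ is regular. The regular set is open, and $\Gamma$ is continuous and positive on it.*

*Proof.* On each component of $\mathcal U$, the number of distinct eigenvalues is maximal outside the zero set of a nonzero analytic function. Off this null set, the multiplicities are locally constant and the eigenvalues and eigenspaces are analytic.

If $\nu_i=1$, the derivative of $\kappa_i$ along its eigenvector is analytic. Locally, it is therefore identically zero or nonzero almost everywhere.

If $\nu_i\ge2$, the curvature is of Dupin type, a classical fact (Cecil and Ryan, 2015). To see it, take $e$ in the eigenspace and choose $e'$ and $\ell$ with $\langle\ell,e\rangle=0$ and $\langle\ell,e'\rangle=1$. The left side of (5) is symmetric in $e$ and $e'$, so $\partial_e\kappa_i=0$.

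Both types persist in a neighborhood, which proves the remaining statements. □

**Lemma A3.** *Let $z^*$ be regular and $\tau^*=1/\kappa_i(z^*)$. The following hold for every sufficiently small ball $N$ centered at $z^*$.*

*(i) For all $\tau$ near $\tau^*$, all $x$ and all $h\le1$,*
$$\int_N\varphi_h(\Psi_\tau(z)-x)\,dz\le Ch^{-\omega_i}.$$

*(ii) For fixed $K$ and all small $\delta$, there are finitely many sets $S_j\subset N$ covering $N$, and numbers $\tau_j$, such that $|\tau_j\kappa_i-1|\le C\sqrt\delta$ on $S_j$ and*
$$\sum_j\operatorname{vol}\big(\Psi_{\tau_j}(S_j)^{K\delta}\big)\le C\delta^{\omega_i}.$$

*Proof.* For (i), it suffices to show that
$$\operatorname{vol}\{z\in N:|\Psi_\tau(z)-x|\le h\}\le Ch^{d-\omega_i} \tag{6}$$
uniformly in $x$. Summing over a lattice of mesh proportional to $h$ then gives the Gaussian bound. The matrix $J=I-\tau^*\nabla u(z^*)$ has rank $d-\nu_i$. Let $P$ and $P'$ be the orthogonal projections onto its range and its kernel. By the inverse function theorem,
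$$(\tau,z)\mapsto(\tau,\,P\Psi_\tau(z),\,P'z)$$
is a coordinate system near $(\tau^*,z^*)$. This gives (6) for the Dupin type.

For the fold type, let $e$ and $\ell$ be unit right and left null vectors of $J$. The eigenvalue is simple, so $\langle\ell,e\rangle\ne0$. View $F=\langle\ell,\Psi_\tau(z)\rangle$ as a function of $s=\langle e,z\rangle$, with the other coordinates fixed. At the base point we have $\partial_sz=e$ and $\ell^\top J=0$, so (5) gives
$$\partial_s^2F=-\tau^*(\partial_e\kappa_i)\langle\ell,e\rangle\ne0.$$
Hence $|\partial_s^2F|$ is bounded below on a small coordinate box. There, the set of $s$ for which $F$ lies in a given interval of length $2h$ has measure $O(\sqrt h)$. Fubini's theorem gives (6) with exponent $d-1+1/2$.

For (ii) and the fold type, cut $N$ by a grid of mesh $\sqrt\delta$. Choose $z_j$ in each cell $S_j$ and put $\tau_j=1/\kappa_i(z_j)$. The Jacobian of $\Psi_{\tau_j}$ is singular at $z_j$. By Taylor's formula, $\Psi_{\tau_j}(S_j)$ has diameter $O(\sqrt\delta)$ and lies within $O(\delta)$ of a hyperplane. Its $K\delta$-neighborhood has volume $O(\delta^{(d+1)/2})$, and there are $O(\delta^{-d/2})$ cells.

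For the Dupin type, the equation $\kappa_i=1/\tau^*$ defines a hypersurface $\mathcal S$ near $z^*$, since $\langle\nabla\kappa_i,z\rangle=-\kappa_i\ne0$. On $\mathcal S$, the kernel of $\nabla\Psi_{\tau^*}$ is the eigenspace of $\kappa_i$, which is tangent to $\mathcal S$. The restriction of $\Psi_{\tau^*}$ to $\mathcal S$ thus has constant rank $d-1-\nu_i$. By the constant rank theorem, the image $\mathcal F$ of a small compact piece of $\mathcal S$ around $z^*$ satisfies $\operatorname{vol}(\mathcal F^\delta)=O(\delta^{\nu_i+1})$.

For $z\in N$, put $\lambda=\tau^*\kappa_i(z)$. Homogeneity gives $\lambda z\in\mathcal S$ and $\Psi_{1/\kappa_i(z)}(z)\in\lambda^{-1}\mathcal F$. Take
$$\tau_j=j\delta,\qquad S_j=\{z\in N:|1/\kappa_i(z)-\tau_j|\le\delta\}.$$
Then $\Psi_{\tau_j}(S_j)$ lies within $O(\delta)$ of $(\tau_j/\tau^*)\mathcal F$. Only $O(1/\delta)$ of the $S_j$ are nonempty, so the total volume is $O(\delta^{\nu_i})$. □

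### A3 Proof of the lower bound

Put $\delta=\sqrt{r_n}$ and $L=\log(1/\delta)$. Up to a set of arbitrarily small measure, $B$ is contained in a compact set of regular points. It is therefore enough to prove the statement on some ball around each regular point $z^*$.

Choose $i$ with $\Gamma(z^*)=\omega_i\kappa_i(z^*)^2$. Take $N$ as in Lemma A3, small enough that
$$(1-\eta)\Gamma(b)\le(1-\eta/2)\,\omega_i\kappa_i(z)^2\qquad\text{for all }b,z\in N.$$
Let $N'$ be the concentric ball of half the radius.

Suppose that $b\in N'$, that $|\hat b-b|\le\delta$, and that the event in the theorem occurs. For $|y|=\delta$,
$$\langle k,b+y\rangle\le V(b+y)\le V(b)+\langle\nabla V(b),y\rangle+C\delta^2.$$
Since $\langle k,b\rangle\ge V(b)-\delta^2$, it follows that $|k-\nabla V(b)|\le C\delta$. In particular, $k\ne0$ for large $n$. By Lemma A1(ii),
$$0\le1-|v|\le M/n\le CL/n=o(\delta).$$
Consequently, the following event, which does not involve $b$, occurs:
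$$A=\big\{k\ne0,\ \hat b\in N,\ |v-u(\hat b)|\le C\delta,\ M\le(2-\eta)\,\omega_i\kappa_i(\hat b)^2L\big\}.$$
We have $\mathbb P_b(|\hat b-b|>\delta)\le d/(nr_n)\to0$ and $\int\mathbb P_b(A)\,db=Q(A)$. It remains to show that $Q(A)\to0$.

By Lemma A1(iii), the part of $A$ on which $R\le-L^{3/4}$ has measure $o(1)$. On the rest of $A$, use the sets of Lemma A3(ii). If $\hat b\in S_j$, then $\hat b-\tau_jv\in\Psi_{\tau_j}(S_j)^{C\delta}$ and
$$\tau_jR-\tau_j^2M/2\ge-(1-\eta/2)\,\omega_iL-o(L),$$
uniformly in $j$. Apply Lemma A1(i) with $\tau=\tau_j$ and $a=\delta$, and sum over $j$. This gives
$$Q(A)\le o(1)+C\delta^{\omega_i}e^{(1-\eta/2)\omega_iL+o(L)}=o(1)+Ce^{-\eta\omega_iL/2+o(L)}\longrightarrow0.\qquad\square$$

### A4 Proof of the upper bound

With $\delta$ and $L$ as above, take $h=\delta/\min\{L,(nr_n)^{1/4}\}$. Then
$$nh^2\to\infty,\qquad h/\delta\to0,\qquad \log(1/h)\sim L.$$
Fix $B$ and $\eta$ as in Section 4.1. Let $v(z)=\sqrt{1-m(z)/n}\;u(z)$ and
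$$H(\tau,x)=\int_B\varphi_h\big(z-\tau v(z)-x\big)\,e^{-\tau^2m(z)/2}\,dz.$$

**Lemma A4.** *We have $\limsup_n\sup_{\tau,x}H(\tau,x)\le1$.*

*Proof.* The weight $e^{-\tau^2m(z)/2}$ equals $h^{(1+\eta)\tau^2\Gamma(z)}$. Choose $\tau_1$ with $\tau_1^2\min_B\Gamma>d$. Since $\varphi_h\le Ch^{-d}$, we have $H\to0$ uniformly over $|\tau|\ge\tau_1$.

For $|\tau|\le\tau_1$, we have $|\tau|\,|v(z)-u(z)|\le\vartheta h$, with $\vartheta=C\log(1/h)/(nh)\to0$. The inequality $|y+e|^2\ge(1-\vartheta)|y|^2-|e|^2/\vartheta$ then gives, uniformly,
$$\varphi_h(z-\tau v(z)-x)\le(1+o(1))\,\varphi_{h'}(\Psi_\tau(z)-x),\qquad h'=h/\sqrt{1-\vartheta}.$$

Let $\Lambda$ bound both $\|\nabla u\|$ and the Lipschitz constant of $u$ on $B$, and fix $0<\tau_0<1/\Lambda$. For $|\tau|\le\tau_0$, the map $\Psi_\tau$ is injective on $B$, with Jacobian determinant at least $(1-\Lambda\tau_0)^d$. In this range,
$$H\le(1+o(1))(1-\Lambda\tau_0)^{-d}.$$

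Finally, consider a point $(\tau^*,z^*)$ of the compact set $\{\tau_0\le|\tau|\le\tau_1\}\times B$.

- If $\nabla\Psi_{\tau^*}(z^*)$ is invertible, the Gaussian integral over a neighborhood of $z^*$ is bounded for $\tau$ near $\tau^*$, and the weight tends to zero there.
- Otherwise $\tau^*=1/\kappa_i(z^*)$ for some $i$, so $\tau^{*2}\Gamma(z^*)\ge\omega_i$. On a small neighborhood, the weight is at most $h^{(1+\eta/2)\omega_i}$, and the Gaussian integral is $O(h^{-\omega_i})$ by Lemma A3(i).

In both cases the local contribution tends to zero uniformly in $x$. A finite covering shows that $H\to0$ uniformly over $\tau_0\le|\tau|\le\tau_1$. Letting $\tau_0\downarrow0$ finishes the proof. □

**The fallback.** Fix any strategy with $k_0\ne0$, and put $v_0=k_0/(2|k_0|)$. The fallback recommends this strategy and reports
$$\tilde s=2|k_0|/\sqrt n,\qquad \tilde\Theta=\hat\Theta+\tilde s\,\zeta,$$
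where $\zeta$ is a random variable specified below. For this output, $v=v_0$, $M=3n/4$ and $R=\sqrt n\,\zeta$.

Write $\psi(\cdot\,;\mu,s^2)$ for the univariate normal density. For $z\in B$ and $y\in\mathbb R^d$, define
$$\mu_{z,y}=\frac{\langle z-y,\,v(z)-v_0\rangle}{\sqrt n\,h^2},\qquad s_z^2=\frac34-\frac{m(z)}n-\frac{|v(z)-v_0|^2}{nh^2}.$$
Note that $s_z^2\to3/4$ uniformly on $B$. Let
$$\lambda_y(\zeta)=\int_B\varphi_h(z-y)\,\psi(\zeta;\mu_{z,y},s_z^2)\,dz,\qquad p_y(\zeta)=\psi(\zeta;0,3/4)-(1-\eta)\lambda_y(\zeta).$$
With $t=\tau\sqrt n$, expanding the square in $\varphi_h\big(z-y-\tau(v(z)-v_0)\big)$ shows that
$$\int e^{t\zeta}\lambda_y(\zeta)\,d\zeta=e^{3t^2/8}H(\tau,y-\tau v_0). \tag{7}$$

We claim that $p_y\ge0$ for all $y$ once $n$ is large. For every $t$,
$$\psi(\zeta;\mu,s^2)\le(2\pi s^2)^{-1/2}e^{-t\zeta+t\mu+t^2s^2/2}.$$
Insert this bound in $\lambda_y$, apply (7), and choose $t=4\zeta/3$. The result is
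$$\lambda_y(\zeta)\le\frac{\sqrt{3/4}}{\min_Bs_z}\,\Big(\sup_{\tau,x}H(\tau,x)\Big)\,\psi(\zeta;0,3/4).$$
The claim follows from Lemma A4.

By (7) at $t=0$, the total mass of $p_y$ is $1-(1-\eta)\int_B\varphi_h(z-y)\,dz$. This is exactly the probability of the fallback given $\hat b=y$. When the fallback occurs, we draw $\zeta$ from the density proportional to $p_{\hat b}$.

**Exactness.** Substituting $x=y-\tau v(z)$, the branch (4) contributes
$$(1-\eta)\int H(\tau,x)\,\varphi_{1/\sqrt n}(x-b)\,dx$$
to $G(\tau,b)$. By (7), the fallback contributes
$$\int\varphi_{1/\sqrt n}(y-\tau v_0-b)\int e^{t\zeta-3t^2/8}p_y(\zeta)\,d\zeta\,dy=\int\big[1-(1-\eta)H(\tau,x)\big]\varphi_{1/\sqrt n}(x-b)\,dx.$$
The sum is one for all $\tau$ and $b$. By Proposition 1, the evaluation is exact.

**Regret and cost.** Take increasing compact sets $B_j$ of regular points whose interiors exhaust the regular set, and let $\eta_j=1/(j+1)$. For each $j$, the construction works for all large $n$. Let $j=j(n)\to\infty$ slowly enough that it works at sample size $n$. For the finitely many remaining $n$, use a prespecified strategy with $k\neq0$.

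At a regular $b$, branch (4) is then used with probability tending to one. On that branch,
$$\mathrm{Reg}=V(b)-V(\tilde b)-\langle\nabla V(\tilde b),b-\tilde b\rangle=O_P(h^2)=o_P(r_n),$$
and
$$\frac{M}{\log(1/r_n)}=(1+\eta_{j(n)})\,\Gamma(\tilde b)\,\frac{\log(1/h)}{L}\longrightarrow\Gamma(b)$$
in probability. □

### A5 Proof of Proposition 2

By adding independent, empirically centered Gaussian noise to $\hat b$, generate independent vectors $Z_1,\dots,Z_n\sim\mathcal N(b,I_2)$ whose average is $\hat b$. Let $\bar Z_i$ be the average of the first $i$, with $\bar Z_0=0$.

Let $\mathcal A=\{\xi(x)/|\xi(x)|:x_0<x<x_1\}$. Each element of this open arc is the direction of $k$ for exactly one threshold strategy. Indeed, the mean of $X$ over the personalized set takes each value in $(x_0,x_1)$ once as this set runs over $\{X<\rho\}$, the whole population, and $\{X>\rho\}$. Extend $u$ outside $\mathcal U$ by a fixed element of $\mathcal A$.

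For large $n$, put $n_2=\lceil n/\sqrt{\log n}\,\rceil$, $n_1=n-n_2$ and $\tilde u=u(\bar Z_{n_1})$. For $i\le n_1$, let $a_i=u(\bar Z_{i-1})$. For all $i>n_1$, let $a_i=a$, where $a\in\mathcal A$ is chosen so that $\langle a,\tilde u\rangle>0$ and $\sum_{i\le n}a_i$ is a positive multiple of $\tilde u$. If there is no such $a$, take $a=\tilde u$.

The average $v=n^{-1}\sum a_i$ is nonzero and has its direction in $\mathcal A$. Recommend the corresponding threshold strategy and report
$$\tilde\Theta=\frac{|k|}{n|v|}\sum_i\langle a_i,Z_i\rangle,\qquad \tilde s=\frac{|k|}{\sqrt n\,|v|}.$$
Then $W=n^{-1/2}\sum_i\langle a_i,Z_i-b\rangle$. Each $a_i$ is a unit vector determined by the earlier observations, so $W$ is exactly standard normal. The cost is
$$M=n(1-|v|^2)=\sum_i|a_i-v|^2\le\sum_i|a_i-u(b)|^2.$$

Fix $b\in\mathcal U$. Since $u$ is bounded and smooth near $b$, we have $|u(z)-u(b)|\le C|z-b|$ for all $z$. Hence $\mathbb E_b|a_i-u(b)|^2\le C/i$ for $i\le n_1$, and these indices contribute $O_P(\log n)$.

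The same bound gives $\sum_{i\le n_1}(a_i-\tilde u)=O_P(\sqrt n)$. The component of this sum orthogonal to $\tilde u$ can be cancelled by rotating $a$ away from $\tilde u$ through an angle $O_P(\sqrt n/n_2)$. The required $a$ therefore exists with probability tending to one, and the last $n_2$ indices contribute $O_P(n/n_2)=O_P(\sqrt{\log n})$.

With probability tending to one, the strategy is thus $\mathtt{opt}_{\bar Z_{n_1}}$. Finally,
$$\mathbb E_b|\bar Z_{n_1}-\hat b|^2=2(1/n_1-1/n)=o(1/n).\qquad\square$$

### A6 Proof of Proposition 3

Choose $b^*$ so that $\Delta$ is negative at the smallest support point and zero at the next one. Exactly two vectors $k_-$ and $k_+$ are optimal at $b^*$. They are not parallel, since they are distinct and have the same positive inner product with $b^*$.

Let $u_\pm=k_\pm/|k_\pm|$ and $e=(k_+-k_-)/|k_+-k_-|$. Then $\langle e,b^*\rangle=0$ and $\theta=\langle u_+-u_-,e\rangle/4>0$. Put $\tau=1/(10\sqrt m)$. Let $S_\pm$ be the discs of radius $\theta\tau$ centered at $b^*\pm\tau(u_+-u_-)/2$, and let $S$ be their common area. We have $\pm\langle e,b\rangle\ge\theta\tau$ on $S_\pm$, and
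$$S_+-\tau u_+=S_--\tau u_-.$$

Below, $o(1)$ refers to $c\to0$. In this limit $\tau\to0$, $\tau\sqrt n\to\infty$ and $m/n\to0$, uniformly over the allowed $m$ and $n$. For small $c$ and $b\in S_\pm$, a regret of at most $c/\sqrt m$ forces $k=k_\pm$.

Suppose the conclusion fails for the unit disc $B$ centered at $b^*$. Then the event
$$A=\{\hat b\in S_+,\,k=k_+\}\cup\{\hat b\in S_-,\,k=k_-\}$$
satisfies $Q(A)\ge\int_{S_+\cup S_-}\mathbb P_b(A)\,db\ge(8/5-o(1))S$.

On the two parts of $A$ we have $|v-u_\pm|\le m/n$. Up to an enlargement by $o(\tau)$, the point $\hat b-\tau v$ therefore lies in one disc of area $S$, and $\hat b+\tau v$ lies in two such discs. Lemma A1(i) with $a=(\tau/\sqrt n)^{1/2}$ gives
$$Q[e^{\tau R}\mathbb 1_A]\le(1+o(1))e^{1/200}S,\qquad Q[e^{-\tau R}\mathbb 1_A]\le(2+o(1))e^{1/200}S.$$
By the Cauchy–Schwarz inequality, $(8/5)^2\le2e^{1/100}+o(1)$, which is false for small $c$. □
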